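\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[sc]{mathpazo}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\MTE}{\mathrm{MTE}}
\newcommand{\CATE}{\mathrm{CATE}}
\newcommand{\Yoff}{Y^{\mathrm{off}}}
\newcommand{\Yon}{Y^{\mathrm{on}}}

\begin{document}

\title{CATE with Misspecification: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Mart\'inez-Iriarte and Spini that the area under the pseudo-MTE curve equals the conditional average treatment effect (CATE) for those who respond to an instrument. In their main model the theorem is false as printed: the area is the CATE multiplied by the share of responders. We give one short argument that proves this corrected identity, and also proves the printed identity in their misclassification model. It looks only at the two ends of the support of the propensity score, and uses neither the true MTE curve nor the threshold form of the responders' selection equation.
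\end{abstract}

\textbf{Keywords}: Marginal Treatment Effects, Non-responders, Misclassification.

\section{Introduction}

A standard way to identify an average treatment effect is to recover the marginal treatment effect (MTE) curve by local instrumental variables (LIV) and then integrate it (\citet{HV1999,HV2005}). \citet{MS}, henceforth MS, ask what this procedure delivers when some individuals ignore the instrument. They call the LIV estimand the pseudo-MTE curve, $\MTE^*$. Their Theorem 1 asserts that, if the responders' propensity score has full support, then
\begin{equation}\label{eq:printed}
\CATE(x)=\int_{\inf\mathcal P_x^*}^{\sup\mathcal P_x^*}\MTE^*(u,x;\delta_x)\,du,
\end{equation}
where $\mathcal P_x^*$ is the support of the observed propensity score and $\delta_x$ is the share of non-responders. Their Remark 3 asserts the same when $\delta_x$ is instead a share of misreporters. Their proof normalizes the cost of treatment to be uniform, invokes the LIV theorem, relates $\MTE^*$ to the true curve by the chain rule, and changes variables in the integral.

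In this paper we remove all four steps. The integral of a derivative depends only on the two endpoints. At one endpoint no responder is treated, and at the other all of them are.

The argument gives two results. Under misclassification it proves \eqref{eq:printed}. Under non-response it shows that the integral equals $(1-\delta_x)\CATE(x)$. In that model, therefore, \emph{the printed theorem is false, and what we prove is a corrected statement}. The conclusion of MS that the responders' CATE is identified survives: the curve must be averaged rather than integrated. We also make explicit two conditions that MS use without listing them as assumptions. The instrument is independent of the latent type and the other unobservables \emph{jointly}, and, under misclassification, their two definitions of the true propensity score agree. Examples show that neither condition can simply be dropped.

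The ideas behind the proof have earlier sources. Learning a treatment effect from extreme propensity scores is the identification at infinity of \citet{Heckman1990}; see also \citet{HV1999}. Our inequalities are a truncated form of the bounds of \citet{Manski1990}. The closest argument is that of \citet[Theorem 1(i) and Proposition 1]{Sigstad}, from whom we take the use of the fundamental theorem of calculus on the LIV curve. He splits the resulting difference between compliers and defiers at the two extreme values of the instrument, and obtains a local average treatment effect (LATE) as in \citet{IA1994} and \citet{Frolich}. For a correctly measured treatment and a scalar instrument that attains the extreme scores, our corrected formula is an instance of his result. Our proof dispenses with the decomposition into response types, and covers unattained endpoints and misclassification in the same lines. For MTEs with latent groups see \citet{HY}, and for MTEs with a misclassified treatment see \citet{ABK} and \citet{Possebom}.

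Section \ref{sec:model} sets up the model and gives the counterexample; section \ref{sec:main} contains the theorem and its proof; section \ref{sec:conditions} examines the two conditions; section \ref{sec:curve} locates the error in the original argument; and section \ref{sec:conclusion} concludes.

\section{Misspecification and the pseudo-MTE}\label{sec:model}

We work in the model of MS. A covariate value $x$ is fixed throughout, and all probabilities and expectations are conditional on $X=x$.

\subsection{The Model}

The potential outcomes $Y(d)=h_d(X,U_d)$, $d=0,1$, are integrable, and $\Delta:=Y(1)-Y(0)$. A latent type $S\in\{0,1\}$, with $\delta_x:=\Pr(S=0)<1$, determines which of two rules produces the recorded treatment:
\begin{equation}\label{eq:mixture}
D^*=SD+(1-S)\tilde D,\qquad D=\one\{\mu(X,Z)\ge V\},\qquad \tilde D=\one\{\tilde\mu(X)\ge\tilde V\}.
\end{equation}
The data are $(Y,D^*,X,Z)$. The observed and the true propensity scores are
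\[
P^*:=\Pr(D^*=1\mid Z),\qquad P:=\Pr(D=1\mid S=1,Z).
\]
MS consider two outcome equations. To treat them together, let $R$ indicate the responders, meaning the individuals whose actual treatment follows the rule $D$.
\begin{itemize}
\item \textbf{Non-response.} Here $Y=Y(0)+D^*\Delta$, and $R:=S$.
\item \textbf{Misclassification.} Here $Y=Y(0)+D\Delta$, and $R:=1$. MS define $P$ as above in their section 2.1, and as $\Pr(D=1\mid Z)$ in their section 2.2. In this model we require the two definitions to agree.
\end{itemize}
In both models,
\begin{equation}\label{eq:outcome}
Y=Y(0)+\big(RD+(1-R)\tilde D\big)\Delta,\qquad \Pr(D=1\mid R=1,Z)=P.
\end{equation}
The target is the responders' average effect, $\CATE(x):=\E[\Delta\mid R=1]$.

\begin{assumption}\label{as:exog}\textbf{Exogeneity.} Given $X$, the vector $(S,U_0,U_1,V,\tilde V)$ is independent of $Z$.
\end{assumption}

MS state independence separately for $S$ and for $(U_0,U_1,V,\tilde V)$. They use the joint form when they drop $Z$ from distributions conditional on $S$, in the proof of their Lemma 1 and in their footnote 3.

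\begin{assumption}\label{as:support}\textbf{Full Support.} Given $X=x$, the score $P$ has support $[0,1]$.
\end{assumption}

This is their Assumption 3. It does not require $P$ to take the values $0$ and $1$.

\subsection{The Pseudo-MTE Curve}

On the support $\mathcal P_x^*$ of $P^*$, define
\[
m(u):=\E[Y\mid P^*=u],\qquad \MTE^*(u,x;\delta_x):=m'(u).
\]
As in MS, this definition and the integral in \eqref{eq:printed} presuppose that $m$ is a differentiable version of the regression, with integrable derivative. Thus $m$ is continuous and the fundamental theorem of calculus applies.\footnote{If $f$ is differentiable at every point of $[a,b]$ and $f'$ is integrable, then $\int_a^b f'=f(b)-f(a)$; see \citet[Theorem 7.21]{Rudin}. The same formula holds for absolutely continuous $f$. If the derivative is understood only almost everywhere, our proof applies unchanged to the absolutely continuous version of $m$, which always exists (section \ref{sec:curve}).}

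\begin{example}[The printed identity fails]\label{ex:counter}
Let $Z,V\sim U_{(0,1)}$ and a fair coin $C\in\{0,1\}$ be independent. In the non-response model, take
\[
S=C,\qquad D=\one\{Z\ge V\},\qquad \tilde D=0,\qquad Y(0)=0,\qquad Y(1)=1.
\]
Then $P=Z$ and $P^*=Z/2$. Assumptions 1--3 of MS hold, and so do ours. Since $Y=D^*=CD$, we have $m(u)=u$ on $[0,1/2]$. The integral in \eqref{eq:printed} is $1/2$, although every individual has treatment effect $1$.
\end{example}

\section{De-biasing from the endpoints}\label{sec:main}

We now compute the area under the pseudo-MTE curve in both models at once.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:exog} and \ref{as:support}, $\mathcal P_x^*$ is an interval $[a,b]$ of length $1-\delta_x$, and
\[
\int_a^b\MTE^*(u,x;\delta_x)\,du=\Pr(R=1)\,\CATE(x).
\]
In particular, \eqref{eq:printed} holds under misclassification, while under non-response
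\begin{equation}\label{eq:corrected}
\CATE(x)=\frac1{b-a}\int_a^b\MTE^*(u,x;\delta_x)\,du.
\end{equation}
\end{theorem}

\begin{proof}
Taking expectations given $Z$ in \eqref{eq:mixture} yields $P^*=a+(1-\delta_x)P$, where $a:=\E[(1-S)\tilde D]$. By full support, $\mathcal P_x^*=[a,b]$ with $b:=a+1-\delta_x$.

Let $\Yoff$ and $\Yon$ be the outcomes obtained by replacing $D$ with $0$ and with $1$ in \eqref{eq:outcome}. Both are independent of $Z$, and $\Yon-\Yoff=R\Delta$. For any $K>0$,
\[
|Y-\Yoff|=RD\,|\Delta|\le K\,RD+(|\Delta|-K)^+.
\]
Take expectations given $P^*=u$. Since $\E[RD\mid Z]\le P$ and $\Delta$ is independent of $Z$,
\[
\big|m(u)-\E[\Yoff]\big|\le K\,\frac{u-a}{b-a}+\E\big[(|\Delta|-K)^+\big].
\]
This holds for almost every value of $P^*$, hence by continuity on its whole support. Setting $u=a$ and then letting $K\to\infty$ gives $m(a)=\E[\Yoff]$. The same argument at $u=b$, with $|Y-\Yon|=R(1-D)|\Delta|$ and $\E[R(1-D)\mid Z]\le1-P$, gives $m(b)=\E[\Yon]$. Therefore
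\[
\int_a^b m'(u)\,du=m(b)-m(a)=\E[R\Delta]=\Pr(R=1)\,\CATE(x).\qedhere
\]
\end{proof}

\begin{remark}
The theorem says exactly when the printed identity is true. Under non-response, \eqref{eq:printed} holds if and only if $\delta_x=0$ or $\CATE(x)=0$. Under misclassification everyone responds, and the area is $\E[\Delta]$. It is also the average effect in the group $S=1$ precisely when $\E[\Delta\mid S=1]=\E[\Delta]$.
\end{remark}

\begin{remark}
The equation $D=\one\{\mu(X,Z)\ge V\}$ was never used. As long as $m$ is differentiable with integrable derivative, the theorem holds for any binary $D$, without additive separability or monotonicity.
\end{remark}

\section{The role of the two conditions}\label{sec:conditions}

The proof is complete, and the remaining sections compare it with the statement and the argument of MS. We first show that, with only separate independence conditions, no formula at all can recover the responders' CATE.

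\begin{example}[Separate independence]
In Example \ref{ex:counter}, change the type to $S=\one\{C=D\}$ and the treated outcome to $Y(1)=2C-1$. Given $(Z,V)$, the type is still a fair coin. Hence $S$ is independent of $Z$, the pair $(C,V)$ is independent of $Z$, and $P=Z$, so Assumptions 1--3 of MS hold as printed. We again have $Y=D^*=CD$, so the data are those of Example \ref{ex:counter}. But now $\CATE(x)=\E[2D-1\mid S=1]=0$ instead of $1$.
\end{example}

Next, under misclassification the score of the group $S=1$ must be tied to that of the population.

\begin{example}[Unrepresentative reporters]
In the misclassification model, let $Z\sim U_{(0,1)}$ and $V\sim U_{(0,2)}$ be independent, let $S=\one\{V\le1\}$, and define $D$, $\tilde D$, $Y(0)$ and $Y(1)$ as in Example \ref{ex:counter}. Assumptions \ref{as:exog} and \ref{as:support} hold with $P=Z$, but $\Pr(D=1\mid Z)=Z/2$. Here $Y=D=D^*$, so $m(u)=u$ on $[0,1/2]$. The area is again $1/2$, while every treatment effect is $1$.
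\end{example}

\section{Consequences for the MTE curve}\label{sec:curve}

The error in MS occurs in the proof of their Lemma 2. There the derivative of $\E[Y\mid P=v]$ is identified with the responders' MTE, which is the derivative of $\E[Y\mid S=1,P=v]$. Under non-response the first derivative is $1-\delta_x$ times the second. The usual LIV calculation of \citet{HV1999} gives the correct relation. Let $F$ be the distribution function of $V$ given $R=1$, and put $U_D:=F(V)$ and $\MTE(v,x):=\E[\Delta\mid R=1,U_D=v]$.

\begin{proposition}\label{prop:curve}
Under Assumptions \ref{as:exog} and \ref{as:support}, with no smoothness presupposed, $m$ has an absolutely continuous version, and for almost every $u\in[a,b]$,
\[
\MTE^*(u,x;\delta_x)=\frac{\Pr(R=1)}{1-\delta_x}\,\MTE\left(\frac{u-a}{1-\delta_x},x\right).
\]
\end{proposition}

\begin{proof}
By exogeneity and \eqref{eq:outcome}, $P=F(\mu(x,Z))$. A jump of $F$ would leave a gap in the support of $P$. So $F$ is continuous, and $U_D$ is uniform given $R=1$ and $Z$. The event $\{D=1\}$ is contained in $\{U_D\le P\}$, and both have probability $P$ given $R=1$ and $Z$. Hence $RD=R\one\{U_D\le P\}$ almost surely, and
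\[
\E[Y\mid Z]=\E[\Yoff]+\Pr(R=1)\int_0^P\MTE(v,x)\,dv.
\]
Since $P=(P^*-a)/(1-\delta_x)$, the right side is an absolutely continuous function of $P^*$. It is therefore a version of $m$, and differentiating it gives the formula.
\end{proof}

Under misclassification this is the relation stated by MS. Under non-response the leading factor is $1$: the curve is compressed onto $[a,b]$ and keeps its height. In that model the leading factor $b-a$ in their Corollary 1 should be deleted, and the LATE, being an average of the curve over an interval, needs no de-biasing. Their identification of $\delta_x$ as $1-(b-a)$ is unaffected.

\section{Conclusion}\label{sec:conclusion}

The area under the pseudo-MTE curve is the change in the mean outcome when every responder is moved into treatment. Showing this takes one inequality at each end of the support. Under misclassification everyone is moved, and the area is the CATE, as MS assert. Under non-response only a share $1-\delta_x$ is moved, and the CATE is the area divided by the length of the observed support.

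\end{document}
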